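# Time-Invariant Linear Dual-Free Methods Need Exponential Time on Non-Convex Losses When Worker Speeds Are Uncertain

Claude

*Autonomous unpublished manuscript*

## Abstract

Huo and Huang analyze asynchronous dual-free SDCA with regularization λ on L-smooth non-convex losses whose average is γ-strongly convex. Their analysis needs all workers to report at the same rate. We determine how far such a guarantee extends when reports arrive independently at random, at rates known only up to a factor ρ > 1.

We study all methods in which each worker applies a time-invariant linear rule to its own gradients and the server only adds messages. For γ < L/2, let κ = 1 + L/λ, R = (L+γ)/(L−γ) and N = log(1+γ/λ)/log R, so that N = Θ(κ) when γ = O(λ). With K workers and K(L−γ)/(2L) an integer, every such method has a worst-case time constant above ρ^{N−3}/(9κ), even on scalar quadratics without delays. Two workers suffice with a slightly smaller exponent. The exponent N is sharp: for ρ ≥ R, a new method in the class attains it, up to polynomial factors, for all such losses and bounded delays.

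## 1 Introduction

This paper concerns the regularized finite sum

$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\lambda2|w|^2, \tag{1}$$

with L-smooth losses and minimizer $w^*$. Throughout, $|\cdot|$ is the Euclidean norm and $\kappa=1+L/\lambda$.

Dual-free Stochastic Dual Coordinate Ascent (SDCA) [11] solves (1) in $\tilde O(n+\kappa^2)$ iterations even if only the average loss is convex. Huo and Huang [6] proposed an asynchronous version, Asy-df SDCA, for data split among workers. Their proofs treat each message as an unbiased gradient, which requires every sample to arrive with probability $1/n$. Other probabilities are allowed in [3, 12], but the step is divided by the probability, so it must be known. Asynchronous primal methods for partitioned data are studied in [5, 8]. The lower bounds for delayed gradients [1] and for sums of non-convex functions [18] cover wider classes of algorithms than ours, and they are polynomial in κ.

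We ask whether a redesign of Asy-df SDCA can tolerate speeds that are known only up to a factor ρ. We allow each worker any time-invariant linear rule with finite memory, and keep a server that only adds messages. For convex losses the original method already suffices. For non-convex losses whose average is γ-strongly convex, with $0<\gamma<L/2$, the answer is governed by

$$R=\frac{L+\gamma}{L-\gamma},\qquad N=\frac{\log(1+\gamma/\lambda)}{\log R}. \tag{2}$$

Here $N\le L/(2\lambda)$, with equality in the limit $\gamma\to0$. Under independent random arrivals we prove the following.

- **Lower bound.** If $K(L-\gamma)/(2L)$ is an integer, where K is the number of workers, every method in the class has worst-case time constant above $\rho^{N-3}/(9\kappa)$.
- **Matching method.** For $\rho\ge R$, a method with $\lceil N\rceil+1$ pseudo-dual vectors per sample has time constant at most $\rho^{N+2}$ times a polynomial factor.
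- **Memory.** Take K as above, equal nominal speeds, $\rho\ge\max(2,R^2)$ and $\gamma=\Theta(\lambda)$. If all samples run the same rule on their own vectors, linear convergence at any rate requires $\Omega(\kappa/\log\kappa)$ vectors per sample.

Several of our tools come from control theory. Bounding a rate through the values omitted by a transfer function goes back to Tannenbaum [14], and gives the $\sqrt\kappa$ bound for first-order methods in [15, 16]. Our exponential bound adds a chain of inequalities between time scales. The upper bound uses Zames–Falb multipliers [17, 7], the contraction property of Dirichlet forms [2], and geometrically spaced poles and zeros as in [9].

## 2 Asynchronous Linear Dual-Free Methods

Each of K workers holds $n/K$ samples. A method may depend on $L,\gamma,\lambda,\rho,\Delta$ and on a positive probability vector $\bar\pi$ of nominal speeds. It does not know the true speeds π.

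**Assumption 1** The system behaves as follows.

- At iteration t, independently of the past, worker k is active with probability $\pi_k$ and draws a local sample $i_t$ uniformly.
- The numbers $\sigma_k=\pi_k/\bar\pi_k$ satisfy $\max_k\sigma_k\le\rho\min_k\sigma_k$, where $\rho>1$.
- The gradient is evaluated at $w^{t-\tau_t}$, where $\tau_t\in\{1,\dots,\Delta\}$ is any function of $i_1,\dots,i_t$. We set $w^t=0$ for $t\le0$.

Let $p_i$ and $\bar p_i$ be the true and nominal probabilities of sample i. Put $\bar n=1/\min_i\bar p_i$, which equals n for equal nominal speeds.

**Definition 1** In a *linear dual-free method*, worker k keeps a matrix $X_k$ with d columns and finitely many rows, initially zero. After computing a gradient g, it updates

$$X_k\leftarrow AX_k+Bg^{\top},\qquad\text{while the server maintains}\quad w=\frac1{\lambda K}\sum_kX_k^{\top}c_k. \tag{3}$$

The vectors $c_k$ are fixed. The matrix A and the vector B are integrable and depend only on k, the drawn sample and i.i.d. random bits.

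Asy-df SDCA is the case

$$v^t=\nabla\phi_i(w^{t-\tau_t})+\alpha_i,\qquad\alpha_i\leftarrow\alpha_i-\eta\lambda n\,v^t,\qquad w^t=w^{t-1}-\eta v^t, \tag{4}$$

with $i=i_t$ and the factor n used in the proofs of [6]. The class also allows momentum, averaging, gradient tables and a different rule on each worker.

The class excludes step-size schedules, nonlinear rules and online estimation of speeds. It also excludes updates that use w other than through a gradient, as SAG [10] and Finito [4] do. Our lower bounds say nothing about those methods.

Algorithms 1 and 2 give our matching method, *Ladder SDCA*. For $\rho\ge R$, set $J=\lceil N\rceil+1$, $r=(1+\gamma/\lambda)^{1/J}$, $\Lambda=5000\kappa^6$ and

$$b_j=\frac{\rho^{\,j-J}}{\Lambda\bar n\Delta},\qquad\omega_j=\frac{\lambda(r-1)}\gamma\prod_{l\ne j}\frac{r\rho^l-\rho^j}{\rho^l-\rho^j},\qquad 1\le j,l\le J. \tag{5}$$

**Algorithm 1** Ladder SDCA (Worker k)

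> Set $\alpha_{ij}=0$ for all local samples i and $j=1,\dots,J$.
> **repeat**
> &emsp;Read $\hat w$ from the server and draw a local sample i.
> &emsp;For each j, let $v_j=\nabla\phi_i(\hat w)+\alpha_{ij}$ and $\alpha_{ij}\leftarrow\alpha_{ij}-(b_j/\bar p_i)v_j$.
> &emsp;Send $v=\sum_j\omega_j(b_j/\bar p_i)v_j$.

**Algorithm 2** Ladder SDCA (Server)

> Set $w^0=0$.
> **for** $t=1,2,\dots$: on message v, let $w^t=w^{t-1}-v/(\lambda n)$.

Each iteration uses one gradient and one message in $\mathbb R^d$.

## 3 Convergence Analysis

A method has *time constant* $T>1$ on a family of problems if

$$\limsup_{t\to\infty}|\mathbb Ew^t-w^*|^{1/t}\le1-1/T$$

for every problem in the family and every system satisfying Assumption 1. This weak requirement strengthens the lower bound, since any linear rate in mean square implies it, whatever the prefactor. Our upper bounds hold in mean square.

### 3.1 Convex Case

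We begin with a baseline, obtained by adapting the duality-gap argument of [13].

**Assumption 2** Each $\phi_i$ is nonnegative, convex and L-smooth, and $\lambda\le L$.

**Theorem 1** Under Assumptions 1 and 2, iteration (4) started at zero with $0<\eta\le1/(2L+n\lambda+4L\Delta)$ satisfies

$$\mathbb E|w^t-w^*|^2\le\frac{2P(w^*)}\lambda\exp\big(-\eta\lambda n\,t\min_ip_i\big).$$

This is the step size of [6]. With equal nominal speeds, $n\min_ip_i\ge1/\rho$, so uncertainty costs only a factor ρ.

### 3.2 Non-Convex Case

**Assumption 3** The losses satisfy two conditions.

- Each $\phi_i$ is L-smooth, and may be non-convex.
- The average $\frac1n\sum_i\phi_i$ is γ-strongly convex, where $0<\gamma<L/2$.

**Theorem 2** Let $K(L-\gamma)/(2L)$ be an integer and let $\Delta=1$. Suppose that a linear dual-free method has time constant T on the one-dimensional quadratic problems satisfying Assumption 3.

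(a) Then
$$T>\frac{\rho^{N-3}}{9\kappa}. \tag{6}$$

(b) Suppose also that the nominal speeds are equal and $\rho\ge\max(2,R^2)$. If the method keeps m vectors per sample and updates only those of the drawn sample, from their own values and the gradient, with the same rule and output weights for all samples, then
$$4m\big(1+\log_\rho(16mL/\gamma)\big)\ge N-1. \tag{7}$$

For every even K, both parts hold without the integrality condition if R is replaced by $L/(L-2\gamma)$, also in the definition of N.

For example, take two nominally equal workers, $L=1000\lambda$ and $\gamma=2\lambda$. With exact speeds and no delay, the time constant is of order at most $n+10^6$ [11]. If either worker may be up to 25% faster than the other, every linear dual-free method has $T>10^{22}$.

The reason is as follows. A worker's response to its gradients must rise from 0 on short time scales to 1 on long ones. If it rises too much between two scales that differ by ρ, fast concave workers overpower slow convex ones and the iteration diverges. The rise therefore needs about N factors of ρ. Ladder SDCA spreads it in just this way.

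**Theorem 3** Under Assumptions 1 and 3 with $\rho\ge R$, and for any K, Ladder SDCA satisfies

$$\mathbb E|w^t-w^*|^2\le\frac{2C}{\lambda^2}\,e^{-t/(3C)}\cdot\frac1n\sum_i|\nabla\phi_i(w^*)|^2,\qquad C=\Lambda^2\bar n\Delta\rho^J. \tag{8}$$

Thus, when $\rho\ge R$ and $K(L-\gamma)/(2L)$ is an integer, the best time constant $T^*$ of a linear dual-free method obeys

$$\frac{\rho^{N-3}}{9\kappa}\le T^*\le O\big(\kappa^{12}\bar n\Delta\,\rho^{N+2}\big).$$

We have not optimized the polynomial factors. For $\rho<R$, one can run the method with R in place of ρ.

Now fix $\gamma/\lambda$ and an even K, and let $\bar n$ and Δ grow polynomially in κ. The two theorems show that some linear dual-free method has a polynomial time constant if and only if $\rho=1+O(\log\kappa/\kappa)$.

## References

[1] Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In *ALT*, 2020.

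[2] A. Beurling and J. Deny. Dirichlet spaces. *Proc. Natl. Acad. Sci. USA*, 45:208–215, 1959.

[3] D. Csiba and P. Richtárik. Primal method for ERM with flexible mini-batching schemes and non-convex losses. arXiv:1506.02227, 2015.

[4] A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. In *ICML*, 2014.

[5] M. Glasgow and M. Wootters. Asynchronous distributed optimization with stochastic delays. arXiv:2009.10717, 2020.

[6] Z. Huo and H. Huang. Distributed asynchronous stochastic dual coordinate ascent without duality. arXiv:1605.09066, version of May 2016.

[7] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26:57–95, 2016.

[8] A. Mahran, A. Maranjyan, and P. Richtárik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

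[9] A. Oustaloup, F. Levron, B. Mathieu, and F. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 47:25–39, 2000.

[10] M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. arXiv:1309.2388, 2013.

[11] S. Shalev-Shwartz. SDCA without duality. arXiv:1502.06177, 2015.

[12] S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. In *ICML*, 2016.

[13] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 14:567–599, 2013.

[14] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 32:1–16, 1980.

[15] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593, 2023.

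[16] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

[17] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6:89–108, 1968.

[18] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. In *ICML*, 2019.

## A Proof of Theorem 1

Put $u_i=-\alpha_i$ and $\beta=\eta\lambda n\le1$, so that $\lambda w=-\frac1n\sum_iu_i$. With $\phi_i^*$ the convex conjugate, define

$$D=\frac1n\sum_i\phi_i^*(u_i)+\frac\lambda2|w|^2+P(w^*),\qquad\mathrm{gap}_i=\phi_i(w)+\phi_i^*(u_i)-u_i^\top w.$$

The Fenchel–Young inequality gives $\mathrm{gap}_i\ge0$ and $D\ge\frac\lambda2|w-w^*|^2$. Also $\frac1n\sum_i\mathrm{gap}_i\ge D$, and $D_0\le P(w^*)$ because the losses are nonnegative.

Consider one step, with $w=w^{t-1}$, $\hat w=w^{t-\tau_t}$, $g=\nabla\phi_i(\hat w)$ and $v^t=g-u_i$. Since $\phi_i^*$ is $1/L$-strongly convex,

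$$D_t-D_{t-1}\le\eta\lambda\Big[\phi_i^*(g)-\phi_i^*(u_i)-w^\top v^t-\frac{1-\beta-\eta L}{2L}|v^t|^2\Big].$$

By smoothness, $\phi_i^*(g)=g^\top\hat w-\phi_i(\hat w)\le g^\top w-\phi_i(w)+\frac L2|w-\hat w|^2$. So the first three terms in the bracket total at most $-\mathrm{gap}_i+\frac L2|w-\hat w|^2$.

Let $a=\beta\min_ip_i$, and set $v^t=0$ for $t\le0$. As $1-\beta-\eta L\ge4\eta L\Delta$,

$$\mathbb ED_t\le e^{-a}\mathbb ED_{t-1}+\frac{\eta\lambda}{2L}\,\mathbb E\Big[\eta^2L^2\Delta\sum_{l=1}^{\Delta-1}|v^{t-l}|^2-4\eta L\Delta|v^t|^2\Big].$$

Multiply by $e^{at}$ and sum over the iterations. Each $\mathbb E|v^l|^2$ gets a nonpositive coefficient, because $\eta L\Delta\le\frac14$ and $a\Delta\le\frac14$. Hence $\mathbb ED_t\le e^{-at}D_0$. ∎

## B Proof of Theorem 2

Write $\mu=\lambda+\gamma=\lambda R^N$, $\theta=1-1/T$ and $\Omega=\{s\in\mathbb C:|1+s|>\theta\}$.

**Step 1: the mean iteration.** Give every sample of worker k the loss $h_kw^2/2-y_kw$, where $|h_k|\le L$ and $\frac1K\sum_kh_k\ge\gamma$. Let $A_k,B_k$ be the means of A, B on worker k. Independence gives

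$$\mathbb EX_k^{t+1}-\mathbb EX_k^t=\pi_k\big[(A_k-I)\mathbb EX_k^t+B_k(h_k\mathbb Ew^t-y_k)\big].$$

Define the real rational functions

$$f_k(s)=-c_k^\top\big((1+s/\bar\pi_k)I-A_k\big)^{-1}B_k,\qquad f=\frac1K\sum_kf_k,\qquad G=\lambda+\gamma f.$$

They depend only on the method, and $f_k(\infty)=0$. Multiplying the recursion by $(1+s)^{-t-1}$ and summing yields, for large $|s|$,

$$s\sum_{t\ge0}\frac{\mathbb Ew^t}{(1+s)^{t+1}}=\frac{\frac1K\sum_ky_kf_k(s/\sigma_k)}{D(s)},\qquad D(s)=\lambda+\frac1K\sum_kh_kf_k(s/\sigma_k). \tag{9}$$

The left side equals $w^*+s\sum_t(\mathbb Ew^t-w^*)(1+s)^{-t-1}$, which is analytic on Ω. So the right side has no pole in Ω and equals $w^*$ at $s=0$.

For $y_k=h_k$ the right side is $1-\lambda/D$. Therefore D has no zero in Ω, for any admissible curvatures and speeds. Taking $\sigma_k=1$ and $h_k=y_k=h$ gives in particular

$$f(0)=1,\qquad\lambda+hf(s)\ne0\quad\text{for }s\in\Omega,\ h\in[\gamma,L]. \tag{10}$$

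**Step 2: $D>0$ on $(0,\infty)$.** Suppose that some $f_k$ has a pole $s_0>0$. Choose $u\in[1,\rho]$ such that $us_0$ is not a pole of any $f_l$. Make the $\sigma_l$ with $l\ne k$ equal, and let $\sigma_k=u\sigma_l$. Set $(h_k,y_k)=(0,1)$ and $(h_l,y_l)=(L,0)$ for $l\ne k$. The mean curvature is at least $L/2>\gamma$.

At $s=\sigma_ks_0$, the numerator in (9) has a pole while D is finite. This contradicts Step 1. So no $f_k$ has a positive pole, and every admissible D is continuous on $(0,\infty)$. It has no zero there and tends to λ, so it is positive.

**Step 3: neighboring time scales.** Let S be a set of $K(L-\gamma)/(2L)$ workers. Put $h_k=-L$ on S and $h_k=L$ elsewhere, so that the mean curvature is γ. Put $\sigma_k=\rho\sigma$ on S and $\sigma_k=\sigma$ elsewhere, with σ chosen to normalize π. For $s>0$, the inequality $D(\rho\sigma s)>0$ reads

$$\lambda-\frac LK\sum_{k\in S}f_k(s)+\frac LK\sum_{k\notin S}f_k(\rho s)>0.$$

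Averaging over S gives $\lambda-\frac{L-\gamma}2f(s)+\frac{L+\gamma}2f(\rho s)>0$, that is, $(L+\gamma)G(\rho s)>(L-\gamma)G(s)$. Exchanging the two speeds exchanges s and $\rho s$. Step 2 with $h_k=\gamma$ and $\sigma_k=1$ shows that $G>0$. Hence

$$R^{-1}<G(\rho s)/G(s)<R\qquad(s>0). \tag{11}$$

**Step 4: the two ends.** Let $Q=(\lambda+Lf)/(\lambda+\gamma f)$, which equals $L/\gamma$ at poles of f. By (10), Q is analytic on $\Omega\cup\{\infty\}$ and omits $(-\infty,0]$. Indeed, $Q=-x\le0$ would give $\lambda+\frac{L+x\gamma}{1+x}f=0$.

So $\operatorname{Re}\sqrt Q$ is a positive harmonic function of $\theta/(1+s)$ in the unit disc, and it equals $\sqrt Q$ for $s\ge0$. Harnack's inequality gives

$$\big|\log Q(s_1)-\log Q(s_2)\big|\le2\big|\log\chi(s_1)-\log\chi(s_2)\big|,\qquad\chi(s)=\frac{1+s+\theta}{1+s-\theta},$$

for $s_1,s_2\in[0,\infty]$. We also have $Q(0)=\kappa\lambda/\mu$, $Q(\infty)=1$ and $\lambda(L-\gamma)/G=L-\gamma Q$.

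At $s_*=1/(\kappa T)$ we get $Q(s_*)\ge Q(0)(1+s_*T)^{-2}\ge Q(0)(1-2/\kappa)$. Therefore $\lambda(L-\gamma)/G(s_*)\le\lambda(L+\gamma)/\mu$.

For $s\ge9$ we get $Q(s)\le(1+2/s)^2<3/2$. Therefore $\lambda(L-\gamma)/G(s)\ge L-\frac32\gamma\ge(L-\gamma)/R$, where we used $\gamma<L/2$. In summary,

$$G(s_*)\ge\mu/R,\qquad G(s)\le\lambda R\quad(s\ge9). \tag{12}$$

**Step 5: part (a).** Let $\ell\ge1$ be the least integer with $\rho^\ell s_*\ge9$. By (11) and (12),

$$\lambda R\ge G(\rho^\ell s_*)>R^{-\ell-1}\mu=\lambda R^{N-\ell-1}.$$

So $\ell>N-2$, and $9\kappa T=9/s_*>\rho^{\ell-1}>\rho^{N-3}$.

**Step 6: part (b).** Here $f(s)=-c_0^\top((1+ns)I-A_0)^{-1}B_0$, where $A_0$ is the mean $m\times m$ update matrix of one sample and $B_0,c_0\in\mathbb R^m$. So G has at most $2m$ zeros and poles in total, and none lies in $[0,\infty)$.

For $\ell\in\mathbb Z$, let $d_\ell=\log G(\rho^\ell)-\log G(\rho^{\ell+1})$. Then $|d_\ell|<\log R$ and $\sum_\ell d_\ell=N\log R$. Each zero or pole z contributes $\pm t_\ell(z)$ to $d_\ell$, where $t_\ell(z)=\log|\rho^\ell-z|-\log|\rho^{\ell+1}-z|$.

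Put $W=32m/\log R$. If $W<2$, then $\log R>16m$, and we use $W=2$ instead. In both cases $2\le W\le16mL/\gamma$, since $\log R\ge2\gamma/L$. The bound $|\log|1-y||\le2|y|$ for $|y|\le\frac12$ gives

$$|t_\ell(z)|\le\frac{4\rho^{\ell+1}}{|z|}\ \text{ if }|z|\ge W\rho^{\ell+1},\qquad|t_\ell(z)+\log\rho|\le\frac{4|z|}{\rho^\ell}\ \text{ if }|z|\le\frac{\rho^\ell}W.$$

Call ℓ *far* if every z falls in one of these two cases. Since $\rho\ge2$, the displayed errors sum, over all z and all far ℓ, to at most $32m/W\le\log R$.

For far ℓ, the number $d_\ell$ is an integer multiple of $\log\rho$ plus its error. That multiple has modulus less than $2\log R\le\log\rho$, so it is zero. The far indices therefore contribute at most $\log R$ to $\sum_\ell d_\ell$. At most $2m(2+2\log_\rho W)$ indices are not far, and each contributes at most $\log R$. This proves (7).

**Even K.** In Step 3, take $|S|=K/2$, with $h_k=-(L-2\gamma)$ on S and $h_k=L$ elsewhere. Then (11) holds with $R'=L/(L-2\gamma)$. Since $R'\ge R$, so does (12), and Steps 5 and 6 apply with $R'$. ∎

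## C Proof of Theorem 3

We first bound the gain of a noiseless system, and then treat sampling noise and delays as perturbations.

**Weights.** Note that $1<r<R\le\rho$. Let $a_j=c\rho^j$ for any $c>0$. Comparing residues and values at infinity shows that

$$\lambda+\gamma\sum_j\omega_j\frac{a_j}{s+a_j}=\lambda\prod_j\frac{s+ra_j}{s+a_j}. \tag{13}$$

Every factor of $\omega_j$ in (5) is positive because $r<\rho$. Setting $s=0$ gives $\sum_j\omega_j=1$.

**Notation.** Put $\mu=\lambda+\gamma$ and $g_i(x)=\nabla\phi_i(w^*+x)-\nabla\phi_i(w^*)$. Index the speed errors by samples: let $\sigma_i=p_i/\bar p_i$, $\sigma=\min_i\sigma_i\ge1/\rho$ and $q_{ij}=\sigma_ib_j$. Let $G_i$ be the function (13) with $a_j=q_{ij}$, and let G be the one with $a_j=\sigma b_j$.

On $\ell^2(\mathbb Z;\mathbb R^d)$ define

$$(E_qx)^t=\sum_{l\ge0}q(1+q)^{-l-1}x^{t-l}.$$

This is an average of shifts, and $y=E_qx$ solves $y^t-y^{t-1}=q(x^t-y^t)$. Its Fourier symbol is $q/(s+q)$, where $s=1-e^{-\mathrm i\vartheta}$ satisfies $2\operatorname{Re}s=|s|^2\ge0$.

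A real rational function of s that is finite at infinity and has only simple negative poles is a linear combination of 1 and such symbols. We identify it with the corresponding bounded causal operator. Nonlinear maps act on sequences termwise.

**Lemma 4** For $\operatorname{Re}s\ge0$, the ratio $G_i(s)/G(s)$ lies in the closed disc $\mathcal D$ with diameter $[1,r]$.

*Proof.* By symmetry and continuity, assume $\operatorname{Im}s>0$. Let

$$k(q)=\frac r{s+rq}-\frac1{s+q}=\frac{(r-1)s}{(s+rq)(s+q)}.$$

Then $G_i/G=\exp\int_{\mathcal E}k$, where $\mathcal E$ is the union of the intervals $[\sigma b_j,\sigma_ib_j]$. These have disjoint interiors because $\sigma_i\le\rho\sigma$. For a single interval,

$$\exp\int_q^{q'}k=1+\frac{(r-1)(q'-q)}{s+q'+rq+rqq'/s}\in\mathcal D,$$

since the denominator has real part at least $q'-q$. The imaginary part of this integral is a difference of two angles in $[0,\pi/2)$. So the integral lies in

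$$\log\mathcal D=\{x+\mathrm iy:\ |y|<\pi/2,\ e^x+re^{-x}\le(1+r)\cos y\},$$

which is compact and convex.

The argument of $k(q)$ increases with q and stays in $(-\pi/2,\pi/2)$. For any real linear functional ψ, the set $I=\{q\in[\sigma b_1,\rho\sigma b_J]:\psi(k(q))>0\}$ is therefore an interval, possibly empty. Thus $\psi(\int_{\mathcal E}k)\le\psi(\int_Ik)\le\max_{\log\mathcal D}\psi$. By convexity, $\int_{\mathcal E}k\in\log\mathcal D$. ∎

**Lemma 5** Let $M=c\prod_j\frac{s+a_j}{s+d_j}$ with $c>0$ and $0<a_1<d_1<\dots<a_J<d_J$. For all $x\in\ell^2$:

1. $\langle Mx,\nabla F(x)\rangle\ge0$ if F is convex with Lipschitz gradient, $F(0)=0$ and $\nabla F(0)=0$.
2. $\|Mg(x)\|\le L\|Mx\|$ if g is L-Lipschitz and $g(0)=0$.
3. $\|Mx\|\ge M(0)\|x\|$.

*Proof.* By interlacing, all residues of $M(s)/s$ are positive. Hence

$$M=M(0)+\sum_jm_j\frac s{s+d_j}=M(0)+\sum_jm_j(1-E_{d_j}),\qquad m_j>0. \tag{14}$$

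Convexity gives $\langle x,\nabla F(x)\rangle\ge0$ and, for every l,

$$\sum_t(x^t-x^{t-l})^\top\nabla F(x^t)\ge\sum_t\big(F(x^t)-F(x^{t-l})\big)=0.$$

This proves the first claim.

On the curve $s=1-e^{-\mathrm i\vartheta}$ we have $|s+a|^2=(1+a)(|s|^2+a')$, where $a'=a^2/(1+a)$ is increasing in a. So $|M|^2$ is again an interlacing product, now in the variable $|s|^2$. Apply the first equality of (14) to it and use $|s|^2/(|s|^2+d')=1-|d/(s+d)|^2$. This gives

$$\|Mx\|^2=M(0)^2\|x\|^2+\sum_jm_j'\big(\|x\|^2-\|E_{d_j}x\|^2\big),\qquad m_j'>0.$$

If $\nu_l$ are the weights of $E_{d_j}$, the jth bracket equals $\frac12\sum_{l,l'}\nu_l\nu_{l'}\sum_t|x^{t-l}-x^{t-l'}|^2$. The other two claims follow term by term. ∎

**Lemma 6** Let $x\in\ell^2$ vanish for $t\le t_0$, and let $z=\lambda x+\frac1n\sum_{i,j}\omega_jE_{q_{ij}}g_i(x)$. If Π denotes truncation to $t\le t_1$, then $\|\Pi x\|\le(8\kappa^2/\lambda)\|\Pi z\|$.

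*Proof.* Put $\delta=1/(4\kappa)$, $\varepsilon=(1-\delta)\gamma/L$ and $h=\operatorname{artanh}(\gamma/L)$. We have $J\le L/(2\lambda)+2\le2\kappa$, so $1-N/J\ge1/(2\kappa)$. Since $\tanh'\ge3/4$ on $[0,h]$,

$$\frac{r-1}{r+1}=\tanh\frac{hN}J\le\frac\gamma L-\frac{3h}{8\kappa}\le\varepsilon.$$

Let $H=G/(1-\varepsilon)$. The disc $\mathcal D$ lies in the disc with center $1/(1-\varepsilon)$ and radius $\varepsilon/(1-\varepsilon)$. Lemma 4 and (13) therefore give

$$|G_i/H-1|\le\varepsilon,\qquad\operatorname{Re}(H-\lambda)\ge\lambda\varepsilon\qquad(\operatorname{Re}s\ge0). \tag{15}$$

The function H vanishes at each $-r\sigma b_j$. It tends to $+\infty$ just to the right of each pole, and to $\lambda/(1-\varepsilon)>\lambda$ at $-\infty$. So the J zeros $-d_j$ of $H-\lambda$ satisfy $r\sigma b_j<d_j<\sigma b_{j+1}$, where $b_{J+1}=\infty$. Hence Lemma 5 applies to $M=H/(H-\lambda)$, and $M(0)=\mu/(\gamma+\lambda\varepsilon)$. The operators $M$, $M^{-1}$ and $(H-\lambda)^{-1}$ are bounded and causal.

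Replace x by $M^{-1}\Pi Mx$. By causality, this changes neither $\Pi x$ nor $\Pi z$, and now $Mx$ vanishes after $t_1$.

Write $\frac1n\sum_ig_i(x)=\gamma x+\nabla F(x)$. By Assumption 3, F can be taken as in Lemma 5. From $\gamma z=\gamma\lambda x+\frac1n\sum_i(G_i-\lambda)g_i(x)$ we obtain

$$\gamma(H-\lambda)^{-1}z=\gamma Mx+\nabla F(x)+\frac1n\sum_i\Big(\frac{G_i}H-1\Big)Mg_i(x).$$

Take the inner product with $Mx$. By causality, only $\Pi z$ contributes on the left. Lemma 5 and (15) give

$$\frac\gamma{\lambda\varepsilon}\|\Pi z\|\,\|Mx\|\ge(\gamma-\varepsilon L)\|Mx\|^2=\delta\gamma\|Mx\|^2.$$

Finally, $\gamma/\varepsilon\le2L$, so

$$\|x\|\le\frac{\|Mx\|}{M(0)}\le\frac{\gamma/\varepsilon+\lambda}{\delta\lambda\mu}\|\Pi z\|\le\frac{8\kappa^2}\lambda\|\Pi z\|.\qquad∎$$

**Proof of Theorem 3.** Let $x^t=w^t-w^*$ and $u_{ij}^t=-\alpha_{ij}^t-\nabla\phi_i(w^*)$. Write Av for the average $\frac1n\sum_{i,j}\omega_j$, so that $\lambda x^t=-\operatorname{Av}u^t$. The step sizes $\beta_{ij}=b_j/\bar p_i$ are at most $\beta=1/(\Lambda\Delta)$. Also $q_{ij}=p_i\beta_{ij}\ge q:=\Lambda/C$.

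Let $\tau_t(i)$ be the delay that occurs if $i_t=i$, and define

$$v_{ij}^t=g_i(x^{t-\tau_t(i)})-u_{ij}^{t-1},\qquad\zeta_i^t=g_i(x^{t-\tau_t(i)})-g_i(x^t).$$

The vector $v_{ij}^t$ is determined before $i_t$ is drawn. The update is

$$\dot u_{ij}^t:=u_{ij}^t-u_{ij}^{t-1}=\mathbf 1_{i_t=i}\beta_{ij}v_{ij}^t=q_{ij}\big(g_i(x^t)+\zeta_i^t+\dot u_{ij}^t-u_{ij}^t\big)+\xi_{ij}^t. \tag{16}$$

Here $\xi_{ij}^t=(\mathbf 1_{i_t=i}-p_i)\beta_{ij}v_{ij}^t$ is a martingale difference with $\mathbb E|\xi_{ij}^t|^2\le q_{ij}\beta\,\mathbb E|v_{ij}^t|^2$.

Let $U_t=\mathbb E\operatorname{Av}|u^t|^2$ and $V_t=\mathbb E\operatorname{Av}|v^t|^2$, with $V_t=0$ for $t\le0$. Fix $0\le t_0<t_1$, and from now on write $\|a\|^2=\sum_{t_0<t\le t_1}\mathbb E\operatorname{Av}|a^t|^2$. Inputs to $E_{q_{ij}}$ are set to zero outside this window.

*Noise.* Let $e_{ij}=u_{ij}-E_{q_{ij}}g_i(x)$. Solving (16) on the window gives

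$$e_{ij}^t=\big(E_{q_{ij}}(\zeta_i+\dot u_{ij})\big)^t+\sum_{l=t_0+1}^t\frac{\xi_{ij}^l}{(1+q_{ij})^{t-l+1}}+\frac{u_{ij}^{t_0}}{(1+q_{ij})^{t-t_0}}.$$

Martingale differences are orthogonal, and $\sum_{l\ge1}(1+q_{ij})^{-2l}\le1/(2q_{ij})$. With $Y=\|\zeta\|+\sqrt{U_{t_0}/q}$, we get

$$\|e\|\le Y+\big(\beta+\sqrt{\beta/2}\big)\|v\|\le Y+2\sqrt\beta\,\|v\|. \tag{17}$$

*Feedback.* Apply Lemma 6 on each sample path. On the window, $z=-\operatorname{Av}e$, so $L\|x\|\le8\kappa^2(\kappa-1)\|e\|$. With $\Gamma=8\kappa^3$, it follows that

$$\|u\|\le L\|x\|+\|e\|\le\Gamma\|e\|,\qquad\|v\|\le L\|x\|+\|\zeta\|+\|u\|+\sqrt{U_{t_0}}\le2\Gamma\|e\|+Y.$$

Since $8\Gamma\sqrt\beta\le1$, these bounds and (17) give $\|v\|\le5\Gamma Y$ and $\|e\|\le3Y$. As $68\Gamma^2\le\Lambda$,

$$\|u\|^2+\|v\|^2\le34\Gamma^2Y^2\le\Lambda\|\zeta\|^2+CU_{t_0}. \tag{18}$$

*Delay.* We have $|\zeta_i^t|^2\le L^2\Delta\sum_{l=t-\Delta+1}^t|x^l-x^{l-1}|^2$ and $\mathbb E|x^l-x^{l-1}|^2\le\beta^2V_l/\lambda^2$. Since $\Lambda\kappa^2\Delta^2\beta^2\le\frac14$,

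$$\Lambda\|\zeta\|^2\le\frac14\sum_{t_0-\Delta<l\le t_1}V_l. \tag{19}$$

*Rate.* Let $S_t=\sum_{l>\max(t,0)}(U_l+V_l)$. Taking $t_0=0$ in (18) and (19), rearranging, and letting $t_1\to\infty$ gives $S_0\le\frac43CU_0<\infty$. For $t\ge1$, the same inequalities give

$$S_t\le CU_t+\tfrac14S_{t-\Delta}\le C(S_{t-1}-S_t)+\tfrac14S_{t-\Delta}.$$

Let $\theta=(1+\frac1{2C})^{-1}$. The bound $S_t\le S_0\theta^t$ holds for $t\le0$. It follows for all t by induction, because $C\ge\Delta$ and hence

$$C\theta^{-1}+\tfrac14\theta^{-\Delta}\le C+\tfrac12+\tfrac14e^{1/2}<C+1.$$

For $t\ge1$ we conclude that

$$\lambda^2\,\mathbb E|x^t|^2\le U_t\le S_{t-1}\le2CU_0\,e^{-t/(3C)},$$

and for $t=0$ the resulting bound is immediate. Since $U_0=\frac1n\sum_i|\nabla\phi_i(w^*)|^2$, this is (8). ∎
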